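\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=2.8cm]{geometry}
\usepackage{tikz}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cl}{\mathsf{C}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Til}{\mathcal{D}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\site}{\mathsf{site}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Seen}{\mathrm{Seen}}
\newcommand{\Back}{\mathrm{Back}}
\newcommand{\Mark}{\mathrm{Mark}}
\allowdisplaybreaks

\title{\bfseries Leaving a Trace:\\ When Local Updates Make Modal Logic Undecidable}
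\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D.~Li asked whether making update operations local generates undecidability in general for dynamic-epistemic logics. We answer with a theorem that assumes no definability of the update. Consider any update that reads and rewrites a ball of radius $r$ around the current world, and alters only worlds that reach the current world within $r$ steps. Suppose that, in one model, it is possible to walk in from afar, perform the update, walk away, and observe the change from afar. Then modal logic with this update is undecidable, lacks the finite model property, and embeds in no finite-variable logic. This holds over the class of all Kripke models, and over the standard epistemic and doxastic classes with at least two agents. Two dichotomies follow. On S5 models with at least two agents, an announcement, link cut or factual change confined to the range of a star-free program either has no modal effect or gives an undecidable logic. This covers a local announcement logic previously stated to be decidable. On arbitrary models, a first-order bisimulation-safe transformer applied only at the current world either has recursion axioms or gives an undecidable logic, and one validity test in K tells which. A decidable example shows that bounded radius alone does not suffice on arbitrary models.
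\end{abstract}

\noindent\textbf{Keywords:} Modal Logic, Dynamic-Epistemic Logic, Local Update, Recursion Axioms, Undecidability

\section{Introduction}\label{sec-intro}

A visitor is browsing a web site whose pages all look alike. Each page shows a banner and has one link. She would like to know whether she is going round in a circle or down an endless chain:

\begin{center}
\begin{tikzpicture}[pg/.style={circle,draw,inner sep=0pt,minimum size=5mm}]
\node[pg](a) at (0,0){$p$};
\node[pg](b) at (1.6,0){$p$};
\node[pg](c) at (0.8,1.1){$p$};
\draw[->](a) to (b); \draw[->](b) to (c); \draw[->](c) to (a);
\node[pg](d) at (4,0.5){$p$};
\node[pg](e) at (5.2,0.5){$p$};
\node[pg](f) at (6.4,0.5){$p$};
\node(g) at (7.6,0.5){$\cdots$};
\draw[->](d) to (e); \draw[->](e) to (f); \draw[->](f) to (g);
\end{tikzpicture}
\end{center}
Here $p$ says that the banner is showing. Every page also has a button, and what she can find out depends on what the button does.

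\medskip
\noindent\textbf{Global Version.} The button hides the banner on all pages. She learns nothing by pressing it.

\medskip
\noindent\textbf{Local Version.} The button hides the banner on the current page. She presses it and follows three links, and then she knows which site she is on.
\medskip

Updates in dynamic-epistemic logic (DEL) are of the first kind. They have recursion axioms, which reduce the dynamic language to a decidable static one \cite{BMS,BL,LCC}. Li \cite{Li} studied an update of the second kind. The operator $[-\varphi]$ of his logic S$_d$ML cuts the links from the current world to the $\varphi$-worlds. He proved S$_d$ML undecidable, using three accessibility relations, and observed that its global counterpart is decidable. He then asked whether this is the general pattern when the updates of a decidable DEL are made local.

Several undecidability results point that way (see Section \ref{sec-related}). Each of them analyses a given operator, typically to show that it can recognize a world visited before. To answer the general question we need an argument that survives a third version of the story.

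\medskip
\noindent\textbf{Unknown Version.} The button runs a script that inspects and rewrites some nearby pages. The visitor has seen it have an effect on one site. She has no idea what it does on others.
\medskip

We show that this much is enough, provided that the script alters only pages that lead back to the current one within a fixed number of clicks. We call such updates \emph{local}. This includes every update of bounded radius that alters only the current world. On symmetric models it includes all updates of bounded radius. An update \emph{leaves a trace} if, in at least one model, its site can be entered and left and its effect can be seen from outside. It may be nondeterministic or non-computable, and it may create worlds, delete worlds and move the point of evaluation. Our results are as follows.

\begin{itemize}
\item Every local update that leaves a trace gives an undecidable logic without the finite model property (Theorem \ref{thm-main}), which embeds in no finite-variable logic (Theorem \ref{thm-variables}). This holds over all models with any number of agents, and over S5, KD45, S4 and similar classes with at least two agents.
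\item For knowledge with at least two agents, the answer to Li's question is yes. An announcement, link cut or factual change, localized to the range of a star-free program, gives an undecidable logic unless it never changes the truth value of a modal formula (Theorem \ref{thm-actions}). In particular the logic of global and local announcements is undecidable, contrary to \cite[Theorem 11]{GLAL}.
\item On arbitrary models there are exceptions. We determine them exactly for first-order bisimulation-safe transformers applied at the current world, which is the kind of localization used in \cite{Li}. They all have recursion axioms, and they can be recognized effectively (Theorem \ref{thm-transformers}).
\end{itemize}

\noindent\textbf{Outline of the Paper.} Section \ref{sec-language} defines local updates and traces. Section \ref{sec-undecidability} proves the main theorem, and Section \ref{sec-expressivity} treats expressive power and recursion axioms. Section \ref{sec-dichotomies} derives the two dichotomies. Section \ref{sec-decidable} shows that locality cannot be weakened to bounded radius. Section \ref{sec-related} discusses earlier work, and Section \ref{sec-summary} lists what remains open.

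\section{Language, Semantics and Local Updates}\label{sec-language}

We first give a general format for updates, and then isolate the two properties that matter.

\subsection{Language and Semantics}

Fix a finite non-empty set $A$ of agents and a countably infinite set $\mathbf{P}$ of atoms. The basic language $\La_\Box$ has Boolean connectives and a modality $\Diamond_a$ for each $a\in A$. It is interpreted in models $\M=\lr{W,(R_a)_{a\in A},V}$. We write $\Diamond\varphi$ for $\bigvee_a\Diamond_a\varphi$ and $\Diamond^{\le n}\varphi$ for $\bigvee_{i\le n}\Diamond^i\varphi$, with duals $\Box$ and $\Box^{\le n}$.

A \emph{link} is a pair in some $R_a$. Paths follow links in their own direction, and $\dist(u,v)$ is the least length of a path from $u$ to $v$, or $\infty$ if there is none. The \emph{$r$-ball} of $w$ is the submodel induced on $\{v\mid \dist(w,v)\le r\}$.

\begin{definition}[Bounded update]\label{def-update}
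Let $r\in\mathbb{N}$ and let $\Sigma\subseteq\mathbf{P}$ be finite. A \emph{rule} consists of two pointed models $\lr{B,w}$ and $\lr{B',w'}$ for the atoms in $\Sigma$, and an \emph{origin map} $o:B'\to B$ that is the identity on $B\cap B'$.

The rule applies to $\lr{\M,w}$ if $B$ is the $\Sigma$-reduct of the $r$-ball of $w$. We take the new worlds $B'\setminus B$ to lie outside $W$. The result $\lr{\M',w'}$ has domain $(W\setminus B)\cup B'$, and:
\begin{itemize}
\item Links within $B'$ are those of $B'$. Any other pair of worlds of $\M'$ is an $a$-link iff it is an $a$-link of $\M$.
\item A world $v\in B'$ takes its atoms in $\Sigma$ from $B'$, and its other atoms from $o(v)$ in $\M$. Worlds of $W\setminus B$ keep their atoms.
\end{itemize}
A \emph{bounded update $U$ of radius $r$} is any isomorphism-closed class of rules for this $r$ and some fixed $\Sigma$. An application of one of its rules is a \emph{step}, written $\lr{\M,w}\xrightarrow{U}\lr{\M',w'}$.
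\end{definition}

\begin{definition}[Language and semantics]
The language $\La_U$ extends $\La_\Box$ with a modality $\lr{U}$, where
$$\M,w\vDash\lr{U}\varphi\quad\text{iff}\quad \M',w'\vDash\varphi\ \text{ for some step }\lr{\M,w}\xrightarrow{U}\lr{\M',w'}.$$
A formula is \emph{satisfiable over} a class $\Cl$ of models if it is true at some world of some model in $\Cl$. Updated models are not required to lie in $\Cl$.
\end{definition}

To describe the classes that we consider, call a frame $\lr{W,W\times W}$ a \emph{cluster}. To \emph{clone} a world $v$ in a frame is to add a world $t$ and pull the relation back along the map that sends $t$ to $v$ and fixes all other worlds. Thus $t$ has the same predecessors and successors as $v$.

\begin{definition}[Admissible class]
For each agent $a$, let $\Cl_a$ be a class of frames that contains all clusters and is closed under isomorphism, disjoint unions and cloning. If there is only one agent, assume also closure under adding any symmetric set of links. The class of all models with $\lr{W,R_a}\in\Cl_a$ for every $a$ is then \emph{admissible}.
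\end{definition}

With at least two agents, we may impose on each $R_a$ any combination of seriality, reflexivity, symmetry, transitivity and euclideanness. With one agent, we may impose any combination of the first three. In particular the class of all models is admissible.

\subsection{Locality and Traces}

A step \emph{alters} a world of $\M$ if it deletes that world, changes its atoms, or changes its set of $a$-successors for some $a$.

\begin{definition}[Locality]\label{def-local}
A bounded update of radius $r$ is \emph{local on} $\Cl$ if, in each step from $\lr{\M,w}$ with $\M\in\Cl$, every altered world $v$ satisfies $\dist(v,w)\le r$ in $\M$.
\end{definition}

\begin{fact}\label{fact-local}
A bounded update that alters only the current world is local on every class. On models with symmetric relations, every bounded update of radius $r$ is local when regarded as an update of radius $r+1$.
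\end{fact}

\begin{proof}
The first claim is immediate. For the second, extend both sides of each rule by the worlds at distance $r+1$, in all possible ways. This gives the same steps. An altered world lies in the $r$-ball or has a successor there, so by symmetry it reaches $w$ within $r+1$ links.
\end{proof}

\begin{definition}[Trace]\label{def-trace}
Let $U$ have radius $r$. A world $v$ of $\lr{\M,w}$ is \emph{remote} if $\dist(w,v)>r$ and $\dist(v,w)>r$. We say that $U$ \emph{leaves a trace on} $\Cl$ if there are a step $\lr{\M,w}\xrightarrow{U}\lr{\M',w'}$ with $\M\in\Cl$, and remote worlds $v_1,v_2,v_3$, not necessarily distinct, such that:
\begin{description}
\item[Entrance:] $w$ is reachable from $v_1$ in $\M$;
\item[Exit:] $v_2$ is reachable from $w'$ in $\M'$;
\item[Observer:] some $\La_\Box$-formula has different truth values at $\lr{\M,v_3}$ and $\lr{\M',v_3}$.
\end{description}
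\end{definition}

\begin{example}\label{ex-basic}
With one agent, consider these updates of radius $1$:
\begin{itemize}
\item[(a)] cut all links from the current world to $q$-worlds, which is Li's $[-q]$;
\item[(b)] cut one such link, chosen nondeterministically;
\item[(c)] if there is exactly one such link, cut it, and otherwise fail;
\item[(d)] make $p$ true at the current world.
\end{itemize}
All four are local. Take the chain $v_1\to x\to w\to y\to v_2$, give $w$ one more successor, and let $q$ hold only there and $p$ nowhere. With $v_3=v_1$, the formula $\Diamond^3q$ shows that (a)--(c) leave a trace, and $\Diamond^2p$ does the same for (d).
\end{example}

\section{Undecidability of Local Updates}\label{sec-undecidability}

\begin{theorem}[Main theorem]\label{thm-main}
Let $\Cl$ be admissible. Let $U$ be a bounded update of radius $r$ which, for this radius, is local on $\Cl$ and leaves a trace on $\Cl$. Then:
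\begin{enumerate}
\item Satisfiability of $\La_U$ over $\Cl$ is $\Pi^0_1$-hard, even for formulas of bounded modal depth in which $\lr{U}$ is not nested.
\item $\La_U$ lacks the finite model property over $\Cl$.
\item If the trace is witnessed by a finite model $\M$, then satisfiability over the finite models in $\Cl$ is undecidable too.
\end{enumerate}
\end{theorem}

We reduce from tiling. Whether a finite set $\Til$ of Wang tiles can tile $\mathbb{Z}^2$ is $\Pi^0_1$-complete, and some sets tile $\mathbb{Z}^2$ but have no (doubly) periodic tiling \cite{Berger}. The existence of a periodic tiling is also undecidable \cite{GK}. By compactness, $\Til$ tiles $\mathbb{Z}^2$ iff it tiles $\mathbb{N}^2$.

The difficulty is that $U$ need not act as a marker in an arbitrary model. If we update, take a walk, and see the trace, we cannot conclude that we are back where we started. Locality only tells us that there is a short path back. We shall arrange the encoding so that this path is itself the grid edge that we need.

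For this section and the next, fix a step $\lr{\M,w}\xrightarrow{U}\lr{\M',w'}$ and worlds $v_1,v_2,v_3$ as in Definition \ref{def-trace}. Fix an entrance path and an exit path. Both have positive length. Let $a_1$ be the agent of the first link of the former, and $a_2$ the agent of the last link of the latter. The atoms of $v_3$ do not change, so some formula $\Diamond_{a_3}\theta_0$ changes its truth value there. Let $\theta$ be this formula or its negation, chosen so that
$$\M,v_3\not\vDash\theta\qquad\text{and}\qquad\M',v_3\vDash\theta.$$
Choose $k\ge4$ that is at least $r$, at least the modal depth of $\theta$, and at least $3$ more than the length of either path.

We use atoms $\inn$, $\site$ and $\obs$, atoms called \emph{colors}, and one atom for each tile. None of them lies in $\Sigma$ or occurs in $\theta$. For a color $c$ put $c^\circ:=c\land\neg\inn$. Let $\theta_c$ be the relativization of $\theta$ to $c\land\inn$, obtained by recursively replacing each $\Diamond_a\psi$ with $\Diamond_a(c\land\inn\land\psi)$. A \emph{$\gamma$-path} is a path all of whose worlds satisfy $\gamma$.

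\subsection{Models Built from a Trace}\label{subsec-models}

Let $H$ be an undirected graph whose vertices are colored so that neighbors have different colors. We build a model $\N(H)$ with one \emph{block} for each vertex $\nu$. The block consists of a copy $\M_\nu$ of $\M$ and a set $O_\nu$ of \emph{outer} worlds. Fix agents $1$ and $2$, distinct if $|A|\ge2$ and equal otherwise. The outer worlds and their links are as follows.
\begin{itemize}
\item For $i=1,2,3$ there is a \emph{port} $t_{\nu,i}$. For the relation $R_{a_i}$, it is a clone of the copy of $v_i$ in $\M_\nu$.
\item If $a_i\ne1$, put $u_{\nu,i}:=t_{\nu,i}$. If $a_i=1$, let $u_{\nu,i}$ be a further world, and make $\{t_{\nu,i},u_{\nu,i}\}$ a $2$-cluster.
\item For each neighbor $\mu$ of $\nu$ there is a world $u_{\nu,\mu}\in O_\nu$, and $\{u_{\nu,\mu},u_{\mu,\nu}\}$ is a $2$-cluster.
\item For each $\nu$, all the worlds $u_{\nu,i}$ and $u_{\nu,\mu}$ together form a $1$-cluster.
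\item An outer world that is neither an $a$-clone nor in one of these $a$-clusters gets an $a$-loop.
\end{itemize}
The color of $\nu$, and no other color, holds throughout its block. Within the block, $\inn$ holds exactly on $\M_\nu$, $\site$ holds exactly at the copy $w_\nu$ of $w$, and $\obs$ holds exactly at $t_{\nu,3}$. The remaining atoms are as in $\M$ on $\M_\nu$, and false on $O_\nu$.

\begin{lemma}\label{lem-blocks}
The model $\N(H)$ lies in $\Cl$. For each vertex $\nu$, of color $c$:
\begin{enumerate}
\item Any two worlds of $O_\nu$ are joined by a $c^\circ$-path of length at most $3$. A $c$-path starting in the block of $\nu$ stays in it.
\item Every world $v$ with $\dist(w_\nu,v)\le r$ or $\dist(v,w_\nu)\le r$ lies in $\M_\nu$. The $r$-ball of $w_\nu$ is the copy of that of $w$, so the fixed rule applies at $w_\nu$.
\item Every world of $O_\nu$ reaches $w_\nu$ by a $c$-path of length at most $k$. After the fixed rule is applied at $w_\nu$, the new current world reaches $O_\nu$ by such a path.
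\item At $t_{\nu,3}$, the formula $\theta_c$ is false before this step and true after it.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|A|\ge2$, each relation is a disjoint union of clusters and of copies of the corresponding frame of $\M$ with at most three clones added. If $|A|=1$, the relation arises from such a union by adding a symmetric set of links. So $\N(H)\in\Cl$. Item 1 holds because links between different blocks join neighbors in $H$, and these differ in color.

A path that leaves or enters $\M_\nu$ does so through a port. In the link concerned, the port can be replaced by the remote world of which it is a clone. Hence a path from $w_\nu$ to a world outside $\M_\nu$, or from such a world to $w_\nu$, has length greater than $r$. This gives item 2.

The step replaces $\M_\nu$ by a copy of $\M'$, on which $c\land\inn$ still holds. A port and its original both lie outside the ball, so they lose the same links and the port remains a clone. Item 3 now follows by using $t_{\nu,1}$ in place of $v_1$ on the entrance path, and $t_{\nu,2}$ in place of $v_2$ on the exit path. For item 4, the $a_3$-successors of $t_{\nu,3}$ that satisfy $\inn$ are the copies of the $a_3$-successors of $v_3$. From there on, relativization confines the evaluation to the copy of $\M$ or $\M'$.
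\end{proof}

\subsection{The Tiling Formula}

Now take as colors the nine \emph{grid colors} in $(\mathbb{Z}/3)^2$ and a \emph{spy color} $*$. Put $e_1=(1,0)$ and $e_2=(0,1)$. A grid color $c$ is \emph{adjacent} to $c\pm e_1$, to $c\pm e_2$ and to $*$, and adjacency is symmetric. A \emph{cycle type} is a sequence of colors of one of these forms:
\begin{itemize}
\item[(i)] $(c,d)$, for adjacent colors $c,d$;
\item[(ii)] $(*,c,d)$, for adjacent grid colors $c,d$;
\item[(iii)] $(c,\ c-e_1,\ c-e_1-e_2,\ c-e_2)$, for a grid color $c$.
\end{itemize}
In each cycle type, the first color does not recur and is adjacent to the last.

Let $\lr{\gamma}^n\varphi$ say that some $\gamma$-path of length at most $n$ leads to a $\varphi$-world. Formally, $\lr{\gamma}^0\varphi:=\gamma\land\varphi$ and $\lr{\gamma}^{n+1}\varphi:=\gamma\land(\varphi\lor\Diamond\lr{\gamma}^n\varphi)$. Define
\begin{align*}
\Step_c\,\varphi&:=\lr{c^\circ}^3\Diamond\varphi\\
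[c,d]\varphi&:=\neg\Step_c\,\lr{d}^{5k}(d^\circ\land\neg\varphi)\\
\Seen_c&:=\lr{c^\circ}^3(\obs\land\theta_c)\\
\Back_c&:=\bigwedge_{(c,c_1,\dots,c_j)\text{ a cycle type}}[c,c_1][c_1,c_2]\cdots[c_{j-1},c_j]\,\Step_{c_j}\Seen_c\\
\Mark_c&:=\lr{c}^k\bigl(\site\land\lr{U}\lr{c}^k(c^\circ\land\Back_c)\bigr).
\end{align*}
So $\Mark_c$ says that we can walk in, update and walk out in such a way that every tour of a cycle type ends next to the trace.

Given a non-empty tile set $\Til$, let $\Psi$ be the conjunction of the following formulas, for all colors $c$ and tiles $\tau$:
\begin{align*}
(A_1)\quad&\text{exactly one color and exactly one tile hold}\\
(A_2)\quad&\site\land c\to\Box^{\le r}(c\land\inn)\\
(A_3)\quad&\Diamond^{\le r}(\site\land c)\to c\land\inn\\
(A_4)\quad&\obs\land c\to\neg\theta_c\\
(A_5)\quad&c^\circ\to\Step_c\,\Mark_d&&\text{for $d$ adjacent to $c$}\\
(A_6)\quad&c\land\tau\to\Box(c\to\tau)\\
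(A_7)\quad&c\land\tau\to\Box\bigl(d\to\textstyle\bigvee \Til_i(\tau)\bigr)&&\text{for $c\ne*$, $i\in\{1,2\}$, $d=c+e_i$.}
\end{align*}
Here $\Til_1(\tau)$ and $\Til_2(\tau)$ are the sets of tiles that fit to the right of $\tau$ and above $\tau$. Finally put
$$\Phi_\Til:=\Mark_*\land\Box^{\le35k}\Psi.$$
This formula is computable from $\Til$, since it depends on $U$ only through the fixed finite data $r$, $\Sigma$, $\theta$ and $k$. Its modal depth does not depend on $\Til$, and $\lr{U}$ is not nested in it.

\begin{lemma}\label{lem-complete}
If $\Til$ tiles $\mathbb{Z}^2$, then $\Phi_\Til$ is satisfiable over $\Cl$. If $\Til$ has a periodic tiling and $\M$ is finite, then $\Phi_\Til$ has a finite model in $\Cl$.
\end{lemma}

\begin{proof}
Let $H$ be the grid graph on $\mathbb{Z}^2$, or in the periodic case on a tiled torus $(\mathbb{Z}/3n)^2$. Color it by residues modulo $3$, and add a vertex of color $*$ joined to all others. In $\N(H)$, make exactly the tile of each grid vertex true throughout its block, and give the spy block one arbitrary tile. Then $(A_1)$, $(A_6)$ and $(A_7)$ hold everywhere by construction, and $(A_2)$--$(A_4)$ hold everywhere by Lemma \ref{lem-blocks}.

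Let $\nu$ have color $c$. We check $\Mark_c$ at any world of $O_\nu$. Using Lemma \ref{lem-blocks}, walk to $w_\nu$, apply the fixed rule, and walk out to $O_\nu$. A path over which the boxes of a conjunct of $\Back_c$ range projects to a walk $\nu,\nu_1,\dots,\nu_j$ in $H$ whose colors form a cycle type, and it ends in $O_{\nu_j}$. For each of the three forms, $\nu_j$ is a neighbor of $\nu$. So we can continue through $u_{\nu_j,\nu}$ and $u_{\nu,\nu_j}$ to $t_{\nu,3}$, where $\obs\land\theta_c$ now holds.

Every vertex has a neighbor of each adjacent color, so $(A_5)$ holds everywhere too. Thus $\Phi_\Til$ is true at the outer worlds of the spy block.
\end{proof}

\subsection{Finding a Grid in an Arbitrary Model}

Let $\N$ be any model in $\Cl$. Write $x\Rightarrow y$ if, for some adjacent colors $c$ and $d$, the world $y$ satisfies $d^\circ$ and is reached from $x$ in $\N$ by
\begin{center}
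a $c^\circ$-path of length $\le3$, then one link, then a $d$-path of length $\le5k$.
\end{center}
These are the paths over which $[c,d]$ ranges. Call a $c^\circ$-world $x$ a \emph{pivot} if
$$x\Rightarrow x_1\Rightarrow\dots\Rightarrow x_j\quad\text{implies}\quad x_j\Rightarrow x$$
whenever the colors of $x,x_1,\dots,x_j$ form a cycle type. Being a pivot is a property of the original model and does not mention $U$. The next lemma is the only place where locality is used.

\begin{lemma}[Return]\label{lem-return}
If $\N,y\vDash\Mark_c\land\Box^{\le25k}\Psi$, then a $c$-path of length at most $3k$ leads in $\N$ from $y$ to a pivot.
\end{lemma}

\begin{proof}
By $\Mark_c$ there are
\begin{itemize}
\item a $c$-path of length at most $k$ in $\N$ from $y$ to a $\site$-world $s$;
\item a step $\lr{\N,s}\xrightarrow{U}\lr{\N',s'}$, which replaces the ball $B$ of $s$ by some $B'$;
\item a $c$-path of length at most $k$ in $\N'$ from $s'$ to a world $x$ with $\N',x\vDash c^\circ\land\Back_c$.
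\end{itemize}
The step may use any rule of $U$. We show that $x$ is the required pivot.

(1). \emph{In $\N$, a $c$-path of length at most $2k$ leads from $s$ to $x$.} By $(A_2)$, all worlds of $B$ satisfy $c\land\inn$. These atoms are inherited along the origin map, so all worlds of $B'$ satisfy them in $\N'$. Hence $x\notin B'$. Let $v$ be the last world of $B'$ on the path from $s'$ to $x$. Each later link has an end outside $B'$, so it is a link of $\N$. In particular $v\in B$. A shortest path from $s$ to $v$ in $\N$ stays in $B$ and has length at most $r\le k$. Joining the two pieces proves (1), and also the bound $3k$ in the statement.

Now suppose that $x\Rightarrow x_1\Rightarrow\dots\Rightarrow x_j$, with colors forming a cycle type $(c,c_1,\dots,c_j)$. Each arrow takes at most $6k$ links and $j\le3$. So the underlying path lies within distance $21k$ of $y$. The worlds considered below lie at most $7+2k\le4k$ links further on. Thus $\Psi$ holds at all of them in $\N$.

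(2). \emph{The underlying path survives the step.} By locality and $(A_3)$, an altered world on it would satisfy $c\land\inn$. But each of its worlds satisfies $c^\circ$ or has a color other than $c$. So none is altered, and the path exists in $\N'$ with the same atoms.

(3). By $\Back_c$ it follows that $\N',x_j\vDash\Step_{c_j}\Seen_c$. So in $\N'$ there is a $c_j^\circ$-path of length at most $3$ from $x_j$, followed by a link to some world $z$, followed by a $c^\circ$-path of length at most $3$ from $z$ to a world $t$ satisfying $\obs\land\theta_c$. All these worlds falsify $\inn$, so they lie outside $B'$. Therefore this path exists in $\N$ as well, with the same atoms.

(4). \emph{In $\N$, a $c$-path of length at most $2k$ leads from $t$ to $s$.} By $(A_4)$ we have $\N,t\not\vDash\theta_c$, whereas $\N',t\vDash\theta_c$. Hence some $c$-path of length at most $k$ leads in $\N$ from $t$ to an altered world. For otherwise all worlds on such paths would keep their atoms and their successors. Since surviving worlds also keep their values for $c$ and $\inn$, an induction on subformulas would give $\theta_c$ the same truth value at $t$ in both models. By locality, the altered world reaches $s$ within $r$ links. By $(A_3)$, every world on that path satisfies $c$.

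Combining (3), (4) and (1), we obtain in $\N$ a $c$-path from $z$ through $t$ and $s$ to $x$. Its length is at most $3+2k+2k\le5k$. Together with the path from $x_j$ to $z$, it shows that $x_j\Rightarrow x$.
\end{proof}

\begin{lemma}\label{lem-sound}
If $\Phi_\Til$ is satisfied in $\N\in\Cl$, then $\Til$ tiles $\mathbb{N}^2$. If $\N$ is finite, then $\Til$ has a periodic tiling.
\end{lemma}

\begin{proof}
Let $\N,y_0\vDash\Phi_\Til$. By Lemma \ref{lem-return} there is a pivot $h$ of color $*$ within distance $3k$ of $y_0$. Let $X$ be the set of pivots $x$ with $h\Rightarrow x$. Its members have grid colors and lie within distance $9k$ of $y_0$.

Take $x\in X\cup\{h\}$ and a color $d$ adjacent to that of $x$. Formula $(A_5)$ supplies a $\Mark_d$-world within distance $10k$ of $y_0$, so Lemma \ref{lem-return} applies there. We get a pivot $x'$ of color $d$ with $x\Rightarrow x'$. Taking $x=h$ shows that $X$ is non-empty. If $x\in X$ and $d$ is a grid color, then $x'\in X$. Indeed, $h\Rightarrow x\Rightarrow x'$ gives $x'\Rightarrow h$ by type (ii) at $h$, and this gives $h\Rightarrow x'$ by type (i) at $x'$.

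So we can choose functions $f_1,f_2:X\to X$ such that $x\Rightarrow f_i(x)$ and $f_i$ adds $e_i$ to the color. Fix $x_0\in X$ and put $x_{m,n}:=f_1^m(f_2^n(x_0))$. Then $x_{m,n}\Rightarrow x_{m+1,n}$. We show $x_{m,n}\Rightarrow x_{m,n+1}$ by induction on $m$. The case $m=0$ holds by definition. By type (i), $\Rightarrow$ is symmetric on $X$, so the inductive hypothesis gives
$$x_{m+1,n+1}\Rightarrow x_{m,n+1}\Rightarrow x_{m,n}\Rightarrow x_{m+1,n}.$$
The colors form a cycle type of form (iii). Hence $x_{m+1,n}\Rightarrow x_{m+1,n+1}$.

Place at $(m,n)$ the tile that holds at $x_{m,n}$. By $(A_6)$ and $(A_7)$, neighboring tiles match. If $X$ is finite, there is $\ell\ge1$ with $f_1^{2\ell}=f_1^\ell$ and $f_2^{2\ell}=f_2^\ell$. Then $x_{2\ell,n}=x_{\ell,n}$ and $x_{m,2\ell}=x_{m,\ell}$, so the square $[\ell,2\ell)^2$ can be repeated periodically.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
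By Lemmas \ref{lem-complete} and \ref{lem-sound}, $\Phi_\Til$ is satisfiable over $\Cl$ iff $\Til$ tiles the plane. If $\Til$ tiles the plane but not periodically, then $\Phi_\Til$ is satisfiable and has no finite model in $\Cl$. If $\M$ is finite, then $\Phi_\Til$ has a finite model in $\Cl$ iff $\Til$ has a periodic tiling.
\end{proof}

\begin{remark}\label{rem-stepwise}
By Example \ref{ex-basic}(a), S$_d$ML is undecidable with one relation and the single operator $[-q]$. Item (b) is the natural reading of the stepwise variant S$_d^s$ML, whose undecidability was left open in the preprint version of \cite{Li}. The modality for item (c) is definable with the global sabotage modality $\blacklozenge$ of \cite{ABG}, as $\Diamond q\land\blacklozenge(\neg\Diamond q\land\varphi)$. So the known undecidability of sabotage modal logic also follows. Stepwise deletion and locality are discussed in \cite{Li} as separate sources of complexity. Here the first is seen to give rise to the second.
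\end{remark}

\section{Expressive Power and Recursion Axioms}\label{sec-expressivity}

Undecidability rules out an effective reduction to a decidable static language. One might still hope for recursion axioms after adding a few strong static modalities. The models $\N(H)$ exclude this as well. We write $L^n_{\infty\omega}$ for infinitary logic with $n$ variables. Its formulas are preserved when Duplicator wins the infinite $n$-pebble game \cite{EF}.

\begin{theorem}\label{thm-variables}
Let $\Cl$ and $U$ be as in Theorem \ref{thm-main}. For every $n\ge1$, some $\La_U$-formula is not equivalent over $\Cl$ to any formula of $L^n_{\infty\omega}$.
\end{theorem}

\begin{proof}
Put $\ell=2n+1$ and use colors $c_1,\dots,c_\ell$. Define, downwards from $i=\ell$,
$$\kappa_i:=\lr{c_i}^k\Bigl(\site\land\lr{U}\lr{c_i}^k\bigl(c_i^\circ\land\bigwedge_{j<i}\Step_{c_i}\Seen_{c_j}\land\Step_{c_i}\,\kappa_{i+1}\bigr)\Bigr),$$
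where the last conjunct is omitted for $i=\ell$. Let $\nu_1$ be a vertex of color $c_1$ in a graph $H$ as in Section \ref{subsec-models}. We claim that $\kappa_1$ holds in $\N(H)$ at the worlds of $O_{\nu_1}$ iff $\nu_1$ belongs to a clique of size $\ell$.

By Lemma \ref{lem-blocks}(2), any step at $w_\nu$ changes only $\M_\nu$ and its links to the ports. The lemma therefore continues to hold for blocks that have not been updated. Given a clique $\nu_1,\dots,\nu_\ell$, listed by color, we verify $\kappa_1$ by applying the fixed rule in these blocks in turn. Conversely, a verification of $\kappa_1$ performs one step in a block $\nu_i$ of each color $c_i$. After the $j$-th step, the only $\obs$-world of color $c_j$ that can satisfy $\theta_{c_j}$ is $t_{\nu_j,3}$. So $\Step_{c_i}\Seen_{c_j}$ forces $\nu_i$ and $\nu_j$ to be neighbors. This proves the claim.

Now consider the following extension property. For every color $c$, every set $S$ of at most $\ell-2$ vertices, and every $S_0\subseteq S$ without vertices of color $c$, some vertex of color $c$ outside $S$ has exactly $S_0$ as its set of neighbors in $S$. Any finite colored graph extends to a countable one with this property: keep adding new vertices joined only to the relevant $S_0$. Build $H$ in this way from an $\ell$-clique, and $H'$ from a single vertex of color $c_1$. Each vertex of $H'$ has at most $\ell-2$ earlier neighbors, so $H'$ has no $\ell$-clique. By the extension property, Duplicator wins the game with $\ell-1=2n$ pebbles on $H$ and $H'$, starting from any two vertices of the same color.

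A world of $\N(H)$ is specified by one or two vertices and a label from a set that does not depend on $H$. Equality, links and atoms are determined by the labels and the atomic type of the vertices. Using two graph pebbles for each world, Duplicator thus wins the $n$-pebble game on $\N(H)$ and $\N(H')$, starting from corresponding ports of the initial vertices of color $c_1$. But $\kappa_1$ distinguishes these ports.
\end{proof}

\begin{corollary}\label{cor-recursion}
Under the same hypotheses, $\La_U$ cannot be reduced over $\Cl$, by recursion axioms or any other equivalences, to an extension of $\La_\Box$ by finitely many static connectives with first-order truth conditions.
\end{corollary}

\begin{proof}
By reusing variables, such an extension translates into first-order logic with a fixed finite number of variables, as observed by Gabbay \cite{Gabbay}.
\end{proof}

Li also asked whether S$_d$ML has a complete set of recursion axioms. Corollary \ref{cor-recursion} gives a negative answer for static languages of this kind. It does not apply to hybrid logic with the binder $\downarrow$, which has unboundedly many variables and into which \cite{Li} translates S$_d$ML.

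\section{Two Dichotomies for Localized Dynamic-Epistemic Logics}\label{sec-dichotomies}

We now turn to the updates of DEL, first on models for knowledge and then on arbitrary models. In both cases we use star-free \emph{programs}
$$\pi::=a\mid{?\varphi}\mid\pi;\pi\mid\pi\cup\pi\qquad(a\in A,\ \varphi\in\La_\Box),$$
with their usual meaning. We write $\pi(w)$ for the set of worlds that $\pi$ reaches from $w$. Expressions $\lr{\pi}\varphi$ and $[\pi]\varphi$ are unfolded into the basic modalities in the standard way.

\subsection{Local Updates of Knowledge}

In an \emph{S5 model} every $R_a$ is an equivalence relation. Here locality is automatic, and the conditions for a trace become simpler.

\begin{theorem}\label{thm-s5}
Let $|A|\ge2$. Let $U$ be a bounded update of radius $r$ that takes S5 models to S5 models. Suppose that some step $\lr{\M,w}\xrightarrow{U}\lr{\M',w'}$ from an S5 model, with $o(w')=w$,
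\begin{enumerate}
\item changes the truth value of some $\La_\Box$-formula at the current world, and
\item leaves $w'$ connected to some world $v$ of $\M$ with $\dist(w,v)>r+1$ in $\M$.
\end{enumerate}
Then, over S5 models, $\La_U$ is undecidable, lacks the finite model property, and embeds in no $L^n_{\infty\omega}$.
\end{theorem}

\begin{proof}
Regard $U$ as having radius $r+1$. It is local by Fact \ref{fact-local}, and $v$ is remote. We show that $v$ serves as entrance, exit and observer. It is an exit by assumption. A path from $w'$ to $v$ last leaves $B'$ at a world of the old ball and then uses old links. So $v$ is connected to $w$ in $\M$, and it is an entrance by symmetry.

Let $\delta\in\La_\Box$ be false at $\lr{\M,w}$ and true at $\lr{\M',w'}$. Take an atom $q$ outside $\Sigma$ and $\delta$, and make it true in $\M$ at $w$ only. The same rule still applies, and $w'$ inherits $q$. For large $n$, the formula $\Diamond^{\le n}(q\land\delta)$ is false at $\lr{\M,v}$ and true at $\lr{\M',v}$. Now apply Theorems \ref{thm-main} and \ref{thm-variables}.
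\end{proof}

The next definition localizes three standard operations, separately or in combination: announcing a formula, letting an agent learn whether certain formulas hold, and changing facts.

\begin{definition}[Localized action]
A \emph{localized action} $\alpha$ consists of a program $\pi$, a formula $\chi$, a finite set $\Gamma_a$ of formulas for each agent, and finitely many assignments $p:=\varphi_p$. All formulas are from $\La_\Box$. The action is executable in an S5 model $\lr{\M,w}$ iff $\M,w\vDash\chi$. It then keeps the current world and does the following, with everything evaluated in $\M$:
\begin{itemize}
\item it deletes the worlds of $\pi(w)$ that falsify $\chi$;
\item it splits each $R_a$-class that meets $\pi(w)$ according to the truth values of the formulas in $\Gamma_a$;
\item at each remaining world of $\pi(w)$, it gives each assigned atom $p$ the truth value of $\varphi_p$.
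\end{itemize}
The action is \emph{idle} if $\lr{\alpha}\psi\leftrightarrow(\chi\land\psi)$ is valid on S5 models for all $\psi\in\La_\Box$.
\end{definition}

With $W$ in place of $\pi(w)$, these are ordinary DEL updates with recursion axioms.

\begin{theorem}[Dichotomy for knowledge]\label{thm-actions}
Let $|A|\ge2$, and extend $\La_\Box$ with modalities for any set of localized actions. If all of them are idle, then over S5 models the logic reduces effectively to $\La_\Box$ and is decidable. Otherwise it is undecidable, lacks the finite model property, and embeds in no $L^n_{\infty\omega}$.
\end{theorem}

\begin{proof}
Localized actions preserve S5 models, so idle ones can be eliminated innermost first. Suppose that $\alpha$ is not idle. It is a bounded update: as radius, take the modal depth of $\lr{\pi}\top$, plus one, plus the largest depth of its other formulas. Choose an S5 model $\lr{\M,w}$ where $\alpha$ is executable, with result $\lr{\M',w}$, and a formula $\delta\in\La_\Box$ whose truth value at $w$ changes. It remains to arrange condition 2 of Theorem \ref{thm-s5}.

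Consider the frame on $\mathbb{Z}$ whose $1$-classes are the sets $\{2i,2i+1\}$, whose $2$-classes are the sets $\{2i-1,2i\}$, and whose other relations are the identity. Let $\N$ have domain $W\times\mathbb{Z}$, where two pairs are $a$-related iff both coordinates are. Atoms are taken from the first coordinate, except for a fresh atom $q$, which holds exactly on $W\times\{0\}$. This is an S5 model, and for formulas without $q$ the projection to $\M$ is a bounded morphism.

Runs of $\pi$ in $\N$ project to $\M$, and runs in $\M$ lift to $W\times\{0\}$. So $(v,0)\in\pi((w,0))$ iff $v\in\pi(w)$. For the same reason, the $a$-class of $(v,0)$ meets $\pi((w,0))$ iff the $a$-class of $v$ meets $\pi(w)$. Hence executing $\alpha$ at $(w,0)$ turns the $q$-part of $\N$ into a copy of $\M'$. The relativization of $\delta$ to $q$ therefore changes its truth value at $(w,0)$.

All worlds $(w,i)$ satisfy $\chi$ and agree on every $\Gamma_a$, so they survive and remain connected. The distance from $(w,0)$ to $(w,i)$ in $\N$ is $|i|$. Thus Theorem \ref{thm-s5} applies.
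\end{proof}

\begin{corollary}\label{cor-glal}
With at least two agents, the logic of global and local announcements of \cite{GLAL} is undecidable. This holds without common knowledge and with the single operator $[p]^-_a$.
\end{corollary}

\begin{proof}
The local announcement of $p$ to $a$ is executable when $p$ holds, and it splits the current $a$-class according to $p$ \cite[Definition 3]{GLAL}. It is the localized action with $\pi={?\top}$, $\chi=p$, $\Gamma_a=\{p\}$ and all other components empty. It can change $\Box_ap$ from false to true, so it is not idle.
\end{proof}

Theorem 11 of \cite{GLAL} states that this logic is decidable, with an argument indicated by analogy with public announcement logic. On that basis it is cited in \cite{Li} as a decidable local system. Corollary \ref{cor-glal} shows that the statement fails for two or more agents.

\subsection{Updates at the Current World}

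We now work over the class of all models, with any $|A|\ge1$.

\begin{definition}[World-relative transformer]
A \emph{transformer} $T$ consists of a program $\pi_a$ for each agent and a formula $\varphi_p\in\La_\Box$ for each $p$ in a finite set $Q$. Applied at $\lr{\M,w}$, it makes $\pi_a(w)$ the new set of $a$-successors of $w$, and gives each $p\in Q$ at $w$ the old truth value of $\varphi_p$. Nothing else changes.
\end{definition}

Applied at all worlds at once, transformers are the familiar relation and valuation changes of DEL, which have recursion axioms \cite{BL,LCC}. By van Benthem's invariance and safety theorems \cite{safety}, their components are exactly the first-order properties invariant under bisimulation and the first-order relations safe for bisimulation. Li's $[-\varphi]$ is the case $\pi_a=a;{?\neg\varphi}$ and $Q=\emptyset$.

By distributing composition over union, write each $\pi_a$ as ${?\lambda_a}\cup\pi_a^+$, where every run of $\pi_a^+$ follows at least one link. Either part may denote the empty relation. Take an atom $q$ not occurring in $T$, and let $r\ge1$ bound the modal depths of all $\varphi_p$ and $\lr{\pi_a}q$. Then $T$ is a local update of radius $r$. Put
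$$\sigma_T:=\bigwedge_{a\in A}[\pi_a^+]\Box^r\bot,\qquad
\iota_T:=\bigwedge_{p\in Q}(p\leftrightarrow\varphi_p)\land\bigwedge_{a\in A}(\Diamond_aq\leftrightarrow\lr{\pi_a}q).$$
Call $T$ \emph{tame} if $\sigma_T\lor\iota_T$ is valid. This is a validity test in the basic logic K, so tameness is decidable. Informally, a tame transformer either does nothing or leaves only short paths leading away from the current world.

\begin{theorem}[Dichotomy for world-relative updates]\label{thm-transformers}
Extend $\La_\Box$ with modalities for any set of transformers, applied at the current world, and interpret it over all models. If all the transformers are tame, then the logic reduces effectively to $\La_\Box$ by recursion axioms and is decidable. Otherwise it is undecidable, lacks the finite model property, and embeds in no $L^n_{\infty\omega}$.
\end{theorem}

\begin{proof}
Let $T$ be tame. It is a total function on pointed models, so $\lr{T}$ commutes with the Boolean connectives. Also, $\lr{T}p$ is equivalent to $\varphi_p$ for $p\in Q$, and to $p$ otherwise. We claim that for $\psi\in\La_\Box$ the following is valid:
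$$\lr{T}\Diamond_a\psi\ \leftrightarrow\ (\neg\sigma_T\land\Diamond_a\psi)\lor\Bigl(\sigma_T\land\bigl((\lambda_a\land\lr{T}\psi)\lor\lr{\pi_a^+}\psi\bigr)\Bigr).$$
Suppose that $\sigma_T$ fails at $w$. As $q$ does not occur in $\sigma_T$, the formula $\iota_T$ holds at $w$ under every valuation of $q$. So $T$ changes nothing there, and the equivalence holds.

Suppose that $\sigma_T$ holds at $w$. The new $a$-successors of $w$ are the worlds in $\pi_a^+(w)$, together with $w$ itself if $\lambda_a$ holds. A world $v\in\pi_a^+(w)$ cannot reach $w$, since it would then lie on a cycle and falsify $\Box^r\bot$. So the submodel generated by $v$ is unchanged, and $\psi$ keeps its truth value at $v$. This proves the claim. These axioms eliminate all dynamic modalities, innermost first.

Now let $T$ not be tame. By unraveling, $\sigma_T\lor\iota_T$ fails at the root $w$ of a tree model. Add a chain of $r+1$ new worlds leading to $w$, and let $v_1=v_3$ be its first world. This world is remote and is an entrance. Since $\sigma_T$ fails, some new successor of $w$ is a proper descendant of $w$ and starts a path of length $r$. The end of that path is remote and is an exit. Since $\iota_T$ fails, some formula $\delta$ of the form $p$ or $\Diamond_aq$ changes its truth value at $w$. Then $\Diamond^{r+1}\delta$ changes its truth value at $v_3$. So $T$ leaves a trace, and Theorems \ref{thm-main} and \ref{thm-variables} apply.
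\end{proof}

\begin{remark}
For an operator with formula parameters, such as $[-\;]$, it is enough to test the instance whose parameters are distinct fresh atoms. If that instance is not tame, the logic is undecidable. If it is tame, then every substitution instance of $\sigma_T\lor\iota_T$ is valid, and the proof above yields recursion axioms for all parameters in $\La_\Box$. Parameters that contain dynamic modalities are reduced first.
\end{remark}

\begin{example}
Fix one agent and one formula $\varphi\in\La_\Box$. Then $[-\varphi]$ fails to be tame iff $\Diamond\varphi\land\Diamond(\neg\varphi\land\Diamond^r\top)$ is satisfiable. So the logic of this one operator is decidable iff $\varphi$ is unsatisfiable or $\Diamond^r\top\to\varphi$ is valid. Keeping only the links to dead ends gives a decidable logic, while cutting exactly those links gives an undecidable one. The tame operator $[-\top]$ has an entrance and an observer, so the exit cannot be dropped from Definition \ref{def-trace}.
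\end{example}

\section{A Decidable Bounded Update}\label{sec-decidable}

Definition \ref{def-local} requires altered worlds to reach the current world. On non-symmetric models one might expect it to be enough that they are reached from it. This is not so. Take one agent, and let $U_0$ make $p$ true at all dead ends among the successors of the current world. It is the DEL assignment $p:=p\lor\Box\bot$, restricted to those successors.

\begin{fact}\label{fact-decidable}
The update $U_0$ is bounded, with radius $2$, and leaves a trace on the class of all models. Its logic lacks the tree model property, so it does not reduce to $\La_\Box$. Yet it has the finite model property and is decidable.
\end{fact}

\begin{proof}
For a trace, put $w$ in the middle of a long chain and give it a dead-end successor where $p$ fails. Let the observer be a new world whose only link goes to that dead end. The formula $\Box\Box\neg p\land\lr{U_0}\Diamond\Diamond p$ is satisfiable. It requires a world reached by paths of both lengths one and two, so it has no tree model.

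Let $\M,w\vDash\varphi$, and let $n$ be the nesting depth of $\Diamond$ in $\varphi$. Truth at a dead end depends only on its atoms, so we may assume that $w$ is not a dead end. Unravel $\M$ except for its dead ends. That is, let $\N$ consist of the dead ends of $\M$ and the finite paths from $w$ that contain no dead end. A path sees its one-step extensions in $\N$, and the dead ends that its last world sees. The natural map to $\M$ is a bounded morphism that is bijective on dead ends. It remains one after updates at corresponding worlds, so $\varphi$ holds at the root of $\N$.

For a set $I$ of paths, let $\N_I$ be the result of updating at all members of $I$. Select the root. For each selected path $x$ of length at most $n$, select one successor of $x$. In addition, for each set $I$ of initial segments of $x$ (possibly including $x$) and each subformula $\Diamond\psi$ of $\varphi$ true at $\lr{\N_I,x}$, select a witnessing successor. Let $\K$ be the submodel induced on the selected worlds. It has at most $(2+2^{n+1}|\varphi|)^{n+1}$ worlds.

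No path of length at most $n$ is a dead end of $\K$. As $\K$ is induced, a selected dead end of $\N$ has the same atoms in $\K_I$ and $\N_I$, for every set $I$ of selected paths. It therefore satisfies the same formulas in both. Now let $x$ be a selected path of length $j\le n$ and $I$ a set of its initial segments. By induction on subformulas $\psi$ of $\Diamond$-depth at most $n-j$, we get
$$\K_I,x\vDash\psi\quad\text{iff}\quad\N_I,x\vDash\psi.$$
The case of $\Diamond$ uses the selected witnesses, and the case of $\lr{U_0}$ passes to $I\cup\{x\}$. So $\varphi$ has a model of computably bounded size, and satisfiability is decidable.
\end{proof}

Two worlds that share a dead end can detect each other's updates without there being any path between them. This is where step (4) of Lemma \ref{lem-return} breaks down.

\section{Related Work}\label{sec-related}

The question studied here, and the comparison of a local update with its global counterpart, are due to Li \cite{Li}. Undecidability was known for many particular systems. These include sabotage modal logic \cite{LR,ABG}, memory logics \cite{memory}, the sabotage, bridge and swap logics of \cite{AFHM}, a multimodal poison logic \cite{GR}, local fact change \cite{Thompson} and stepwise removal \cite{MLSR}. Local and global graph modifiers were compared in \cite{modifiers}.

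The closest earlier work in method is that of Areces, Fervari, Hoffmann and Martel \cite{AFHM}. They use a change in the model to store the fact that a world has been visited, and give translations from memory logic for six specific operators. Theorem \ref{thm-main} does not subsume all of these results. Swap, for instance, is not local in our sense on arbitrary models. What is new is that our theorem quantifies over updates, and that it requires information about only one step besides the locality condition.

The spy point comes from Blackburn and Seligman \cite{BS}, and Marx \cite{Marx} showed that a single hybrid variable is enough for undecidability. Our pivots play the role of worlds named by such a variable. However, Lemma \ref{lem-return} never establishes that two worlds are equal, which an arbitrary local update may be unable to test. The graphs in Theorem \ref{thm-variables} come from the usual extension-property argument of finite model theory \cite{EF}.

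\section{Summary and Further Directions}\label{sec-summary}

Over admissible classes, a local update that leaves a trace always gives an undecidable logic, and no finite stock of first-order static connectives provides recursion axioms for it. For localized announcements, link cuts and factual changes on multi-agent S5 models, the only decidable cases are the idle ones. For transformers applied at the current world of an arbitrary model, they are the tame ones.

We have not classified all bounded updates, and two regions remain. The first consists of updates that alter worlds from which the current world cannot be reached. Fact \ref{fact-decidable} shows that it contains decidable logics that go beyond $\La_\Box$. Announcements restricted to the successors of the current world on S4 or KD45 models also belong here.

\medskip
\noindent\textbf{Open Problem.} Which DEL updates give a decidable logic on non-symmetric models when they are restricted to the range of a star-free program?
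\medskip

The second region consists of updates that have no exit whenever they have an effect. An example on S5 models is the update that cuts a ball around the current world off from the rest of the model.

\medskip
\noindent\textbf{Open Problem.} For which programs $\pi$ is multi-agent S5 decidable when extended with the update that cuts all links between $\pi(w)\cup\{w\}$ and its complement?

\begin{thebibliography}{99}

\bibitem{BMS} A.~Baltag, L.~S. Moss and S.~Solecki. The logic of public announcements, common knowledge, and private suspicions. In \emph{Proceedings of TARK 1998}, pages 43--56, 1998.

\bibitem{BL} J.~van Benthem and F.~Liu. Dynamic logic of preference upgrade. \emph{Journal of Applied Non-Classical Logics}, 17(2):157--182, 2007.

\bibitem{LCC} J.~van Benthem, J.~van Eijck and B.~Kooi. Logics of communication and change. \emph{Information and Computation}, 204(11):1620--1662, 2006.

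\bibitem{Li} D.~Li. Losing connection: the modal logic of definable link deletion. arXiv:1811.05074, 2018. Journal version in \emph{Journal of Logic and Computation}, 30(3), 2020.

\bibitem{GLAL} F.~Belardinelli, H.~van Ditmarsch and W.~van der Hoek. A logic for global and local announcements. In \emph{Proceedings of TARK 2017}. arXiv:1707.08735.

\bibitem{Berger} R.~Berger. The undecidability of the domino problem. \emph{Memoirs of the American Mathematical Society}, 66, 1966.

\bibitem{GK} Yu.~Gurevich and I.~Koryakov. Remarks on Berger's paper on the domino problem. \emph{Siberian Mathematical Journal}, 13:319--321, 1972.

\bibitem{ABG} G.~Aucher, J.~van Benthem and D.~Grossi. Modal logics of sabotage revisited. \emph{Journal of Logic and Computation}, 28(2):269--303, 2018.

\bibitem{EF} H.-D. Ebbinghaus and J.~Flum. \emph{Finite Model Theory}. Springer, 1995.

\bibitem{Gabbay} D.~Gabbay. Expressive functional completeness in tense logic. In U.~M\"onnich, editor, \emph{Aspects of Philosophical Logic}. Reidel, 1981.

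\bibitem{safety} J.~van Benthem. Program constructions that are safe for bisimulation. \emph{Studia Logica}, 60(2):311--330, 1998.

\bibitem{LR} C.~L\"oding and P.~Rohde. Model checking and satisfiability for sabotage modal logic. In \emph{Proceedings of FSTTCS 2003}, LNCS 2914. Springer, 2003.

\bibitem{memory} C.~Areces, D.~Figueira, S.~Figueira and S.~Mera. The expressive power of memory logics. \emph{Review of Symbolic Logic}, 4(2):290--318, 2011.

\bibitem{AFHM} C.~Areces, R.~Fervari, G.~Hoffmann and M.~Martel. Satisfiability for relation-changing logics. \emph{Journal of Logic and Computation}, 28(7):1443--1470, 2018.

\bibitem{GR} D.~Grossi and S.~Rey. Credulous acceptability, poison games and modal logic. arXiv:1901.09180, 2019.

\bibitem{Thompson} D.~Thompson. Local fact change logic. In F.~Liu, H.~Ono and J.~Yu, editors, \emph{Knowledge, Proof and Dynamics}. Springer, 2020.

\bibitem{MLSR} J.~van Benthem, K.~Mierzewski and F.~Zaffora Blando. The modal logic of stepwise removal. \emph{Review of Symbolic Logic}, 15(1):36--63, 2022.

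\bibitem{modifiers} G.~Aucher, P.~Balbiani, L.~Fari\~nas del Cerro and A.~Herzig. Global and local graph modifiers. \emph{Electronic Notes in Theoretical Computer Science}, 231:293--307, 2009.

\bibitem{BS} P.~Blackburn and J.~Seligman. Hybrid languages. \emph{Journal of Logic, Language and Information}, 4(3):251--272, 1995.

\bibitem{Marx} M.~Marx. Narcissists, stepmothers and spies. In \emph{Proceedings of the International Workshop on Description Logics}, 2002.

\end{thebibliography}
\end{document}
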